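# THE SAMPLE COST OF MATCHING EVERY ROTATION-INVARIANT CLASSIFIER ON GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum incremental coding length (MICL), regularized discriminant analysis, nearest neighbors and the usual kernel machines are all rotation invariant. We ask how many samples one classifier needs to come within a fixed additive error of the best invariant classifier trained on $m$ samples, when the latter may be designed for the true distribution. We consider a fixed number of equally likely Gaussian classes with a noise floor. Our bounds hold up to factors polylogarithmic in $m$, the dimension and the signal-to-noise ratio.

If the covariances have bounded discrepancy, which covers overlapping classes and differences of bounded rank, then $m^{4/3}$ samples suffice. In the worst case this many are necessary, already for two classes. For arbitrary covariances $m^2$ samples suffice, and this many are necessary for three classes. For two classes of unbounded discrepancy the exponent remains between $4/3$ and $2$.

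We also construct a single code for $m$ Gaussian vectors whose expected length is within $\sqrt m$ of that of the best invariant code, and show that this exponent is optimal. The constructions are not computationally efficient.

**Key words.** Classification, Universal Coding, Rotation Invariance, Competitive Analysis, MICL.

## 1. Introduction.

A classifier receives labeled samples $(x_i,y_i)\in\mathbb R^n\times\{1,\dots,K\}$ and must predict the label of a new vector $x$. For Gaussian classes with known parameters, the maximum a posteriori (MAP) rule is optimal. Learning that rule can take on the order of $n^2$ samples, far more than are available for images and similar data. For such data one must ask what the best rule is at the sample size one actually has.

### 1.1. Issues with Choosing a Small-Sample Classifier.

Wright, Ma, Tao, Lin and Shum [17] proposed the MICL criterion for this situation. It gives $x$ the label that lengthens a description of the training data the least. They used a log-determinant coding length and proved that, in fixed dimension, the rule tends to a regularized MAP rule with a reward for dimension.

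Their main interest, however, was in nearly singular and undersampled classes, where their comparisons are empirical. MICL beats regularized discriminant analysis (RDA) [4] at the smallest sample sizes, is slightly worse at some larger ones, and loses to the nearest subspace rule on their hardest face images. This raises two questions. Is there a best coding length for undersampled Gaussian data? Can one classifier be as good as all of these methods on every Gaussian problem?

### 1.2. Rotation Invariance as a Benchmark.

The coding length of [17] depends only on inner products. So do RDA, nearest subspace, $k$-nearest neighbors, and support vector machines with polynomial or radial kernels. Their decisions do not change when all vectors are rotated together.

For each distribution, we therefore take as benchmark the smallest error of *any* rotation-invariant classifier trained on $m$ samples. The benchmark classifier may be chosen with full knowledge of the distribution. It is at least as good as each of the methods above under every choice of tuning parameters.

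### 1.3. Contributions of this Paper.

We work with a fixed number of equally likely Gaussian classes above a noise floor, and allow a fixed additive error. Up to polylogarithmic factors, a single classifier needs the following number of samples to match the benchmark.

| Class covariances | Sufficient in every dimension | Necessary in some dimension |
|---|---|---|
| bounded discrepancy (2.1) | $m^{4/3}$ | $m^{4/3}$, for two classes |
| arbitrary | $m^2$ | $m^2$, for three classes |

The exponent $4/3$ is attained by MICL with a new family of coding lengths. The lower bounds apply to all classifiers, invariant or not.

For a single class, we construct a code whose excess expected length over the best invariant code is $\sqrt m$, again up to polylogarithmic factors and with a matching lower bound. When the classes are oriented independently at random, MICL with this code needs only about $\sqrt m$ extra samples to match a classifier that knows everything except the orientations.

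### 1.4. Organization of this Paper.

Section 2 introduces the model and the classifier, and then discusses earlier work. Section 3 states the theorems, and Section 4 describes what remains open. The main proofs are in the appendices.

## 2. Basic Ideas and Algorithm.

### 2.1. Gaussian Data with a Noise Floor.

For $\kappa\ge1$ let
$$\mathcal G(n,\kappa)=\{(\mu,\Sigma):\ \mu\in\mathbb R^n,\ \|\mu\|^2\le\kappa,\ I\preceq\Sigma\preceq\kappa I\}.$$
Take any Gaussian vector $x$, singular or not, and add isotropic Gaussian noise of total variance $\varepsilon^2$. Its covariance becomes $\Sigma+\frac{\varepsilon^2}{n}I$, the regularized matrix of [17]. After rescaling, its parameters lie in $\mathcal G(n,\kappa)$ with $\kappa=1+n\mathbb E\|x\|^2/\varepsilon^2$. Our upper bounds depend on $n$ and $\kappa$ only through
$$\ell=\ln(3mn\kappa).$$

A *problem* is a tuple $\theta=(\mu_j,\Sigma_j)_{j\le K}\in\mathcal G(n,\kappa)^K$. Labels are uniform, and $x\sim\mathcal N(\mu_j,\Sigma_j)$ given $y=j$. The *discrepancy* of $\theta$ is
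$$\beta(\theta)=1+\max_j\sum_{i=1}^n\min\bigl\{1,\ (\lambda_i(\Sigma_1^{-1}\Sigma_j)-1)^2\bigr\},\tag{2.1}$$
where the $\lambda_i$ are eigenvalues. It places no restriction on the means or on $\Sigma_1$. It is small in two important cases.

- If every $\Sigma_j-\Sigma_1$ has rank at most $r$, then $\beta(\theta)\le1+r$. This covers classes on low-dimensional subspaces observed in isotropic noise.
- If the class densities satisfy $\int\min(p_1,p_j)\ge\omega$ for all $j$, then $\beta(\theta)\le1+C\ln(1/\omega)$. Indeed, $\ln\frac1\omega\ge-\ln\int\sqrt{p_1p_j}\ge\frac12\sum_i\ln\frac{1+\lambda_i}{2\sqrt{\lambda_i}}$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless a subscript shows a dependence. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2. The Best Invariant Classifier.

Let $\operatorname{err}(g,\theta)$ be the error probability of a possibly randomized classifier $g$, averaged over its training set. Call $g$ *invariant* if the law of its output is unchanged when one matrix $O\in O(n)$ is applied to all training vectors and to the test vector. Define
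$$\mathrm{OPT}_m(\theta)=\inf\{\operatorname{err}(g,\theta):\ g\text{ is invariant and uses }m\text{ samples}\}.$$
This is nonincreasing in $m$.

Write $O\theta=(O\mu_j,O\Sigma_jO^T)_j$. Let $\mathbb P^m_\theta$ be the law of $m$ labeled samples, and let
$$\bar{\mathbb P}^m_\theta=\int_{O(n)}\mathbb P^m_{O\theta}\,dO,$$
where $dO$ is Haar probability measure. An invariant classifier has the same error under $\mathbb P_\theta^{m+1}$ and $\bar{\mathbb P}_\theta^{m+1}$. The Bayes rule for the last label under $\bar{\mathbb P}^{m+1}_\theta$ is invariant. Hence $\mathrm{OPT}_m(\theta)$ is the risk of that Bayes rule. In particular, every classifier $g$ using $m$ samples satisfies
$$\mathrm{OPT}_m(\theta)\le\sup_O\operatorname{err}(g,O\theta).\tag{2.2}$$

### 2.3. From Coding Length to Classification.

We identify a code with a consistent sequence of laws $\mathbb Q=(\mathbb Q^t)$ having densities $q$. Its length is $L_{\mathbb Q}=-\ln q$. This omits the cost of fine quantization, which is common to all codes. Given training data $Z$, the MICL rule of $\mathbb Q$ is
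$$\hat y(x)=\arg\min_j\ L_{\mathbb Q}\bigl(Z\cup\{(x,j)\}\bigr)-L_{\mathbb Q}(Z),$$
with ties broken by index. Thus the best invariant classifier is itself an MICL rule, namely that of $\bar{\mathbb P}_\theta$.

We use two standard facts. The first is a form of the argument in [18].

**LEMMA 2.1.** *Let labeled data have law $\mathbb P$, and let $e_t(\mathbb Q)$ be the error of the MICL rule of $\mathbb Q$ on sample $t+1$ when trained on the first $t$ samples. Then*
$$\frac1s\sum_{t=m}^{m+s-1}\bigl(e_t(\mathbb Q)-e_t(\mathbb P)\bigr)\le\sqrt{\frac2s\,\mathrm{KL}(\mathbb P^{m+s}\|\mathbb Q^{m+s})}.$$

*Proof.* Consider the two conditional laws of $y_{t+1}$ given the first $t$ samples and $x_{t+1}$. The excess error is at most their expected $L^1$ distance. By the chain rule, their expected divergences sum to at most $\mathrm{KL}(\mathbb P^{m+s}\|\mathbb Q^{m+s})$. Apply the inequalities of Pinsker and Jensen. □

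The second follows from Hoeffding's inequality. Suppose we choose among $J$ trained classifiers by their errors on $s$ fresh samples. The expected error of the choice exceeds that of the best candidate by at most
$$\sqrt{2\ln(2J)/s}.\tag{2.3}$$

### 2.4. The Overall Algorithm.

Call a problem a *skeleton* if, for some decomposition $\mathbb R^n=\mathbb R^N\oplus\mathbb R^{k_1}\oplus\dots\oplus\mathbb R^{k_B}$, all means lie in $\mathbb R^N$ and
$$\Sigma_j=\Gamma_j\oplus\sigma_{j1}I_{k_1}\oplus\dots\oplus\sigma_{jB}I_{k_B}.$$
A skeleton has $O(K(N^2+B))$ parameters, whatever the value of $n$. We will show that every problem of bounded discrepancy is coded almost optimally by a randomly rotated skeleton with $N\approx m^{2/3}$ and $B\approx m^{1/3}$.

**Algorithm 1 (MICL with skeleton codes).**

1. **Input:** $M>2m$ labeled samples, and the finite list $\mathcal L$ of skeletons specified in Appendix B.
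2. For each $\theta'\in\mathcal L$ and each $m\le t<2m$, train the MICL rule of $\bar{\mathbb P}_{\theta'}$ on the first $t$ samples.
3. Count the errors of each rule on the last $M-2m$ samples.
4. **Output:** a rule with the fewest errors.

### 2.5. Relationship to Existing Work.

The closest earlier work concerns discrete data, with permutations in place of rotations. Acharya et al. [1] compared a universal classifier of sequences with the best symmetric classifier designed for the true distributions. They proved an upper bound with exponent $3/2$ and a lower bound with exponent $7/6$. We borrow the form of their question. Theorem 3.3 below is similarly a Gaussian counterpart of pattern compression [15] and of competitive distribution estimation [16]. The discrete arguments rest on symbol counts. These have no direct analogue here, because the class covariances need not have a common eigenbasis.

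For continuous data, rotation invariance has been used to prove lower bounds against classes of learning algorithms [12, 14]. It also underlies nonlinear shrinkage [11] and hierarchical Bayes estimation [19] of a single covariance matrix. Those estimation results do not compare a classifier with $\mathrm{OPT}_m$, which depends on the joint position of several matrices. We know of no earlier determination of the exponents in Section 1.3.

Several ingredients of our proofs are borrowed. The second-moment calculation is familiar from covariance testing [3]. The expected determinant in Lemma A.1 is a finite free convolution [13]. We bound it by an inequality for centered elementary symmetric polynomials, as Han and Niles-Weed [6] did for permutation mixtures. The division into a skeleton and a remainder is in the spirit of weak regularity [5]. The lower bounds use relative perturbation estimates as in [8], and the passage from Cayley expanders to matrix expanders in [7].

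## 3. Analysis of MICL against the Invariant Benchmark.

### 3.1. The Exponents 4/3 and 2.

The following two theorems are our main result. They are proved in Appendices B and C.

**THEOREM 3.1 (Matching every invariant classifier).** *Let $K\ge2$, $\delta\in(0,1)$, and $m,n,\kappa,\beta\ge1$.*

*(a) Algorithm 1, with $M\le C_{K,\delta}\,\beta^2m^{4/3}\ell^4$ samples, satisfies*
$$\operatorname{err}(g,\theta)\le\mathrm{OPT}_m(\theta)+\delta\tag{3.1}$$
*for all $\theta\in\mathcal G(n,\kappa)^K$ with $\beta(\theta)\le\beta$, provided $\beta\le m^{1/3}$.*

*(b) There is a classifier using $M\le C_{K,\delta}\,m^2\ell^3$ samples that satisfies (3.1) for all $\theta\in\mathcal G(n,\kappa)^K$.*

For $\beta>m^{1/3}$, the bound in (b) is the smaller of the two.

**THEOREM 3.2 (Both exponents are optimal).** *There are absolute constants $c,\beta_0>0$ such that the following hold for all large $m$.*

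*(a) For some $n$ there is a family of problems in $\mathcal G(n,12)^2$, all with $\beta(\theta)\le\beta_0$ and $\mathrm{OPT}_m(\theta)\le0.01$, such that every classifier using at most $c\,m^{4/3}/\ln^4m$ samples has error at least $0.49$ on some member.*

*(b) For some $n$ there is a family of problems in $\mathcal G(n,12)^3$, all with $\mathrm{OPT}_m(\theta)\le0.01$, such that every classifier using at most $c\,m^2$ samples has error at least $0.33$ on some member.*

Here is an informal account of the exponent $4/3$. Group the eigenvalues of $\Sigma_1$ into bands of relative width $w$. After a random rotation, flattening a band costs about $m^2w^4$ nats, *independently of its dimension*. Lemma 2.1 tolerates a total cost that is a small multiple of $m$, so about $m^{1/3}$ bands suffice. Locating $r$ directions in every band takes at least about $m^{1/3}r^2$ nats, while the differences between the classes supply about $m$. So only about $m^{2/3}$ directions can be located in all. A covariance matrix on these directions has $m^{4/3}$ entries. The benchmark classifier knows them, and a universal classifier must learn them.

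In Theorem 3.2(b), the covariance of a third class reveals a coordinate system in about $m$ dimensions. The benchmark classifier can then use its knowledge of about $m^2$ entries.

### 3.2. A Nearly Optimal Coding Length for One Class.

A code for unlabeled vectors is *invariant* if its densities are unchanged when all vectors are rotated together. The next two results are proved in Appendix D.

**THEOREM 3.3 (Universal invariant code).** *For each $n$ there is an exchangeable invariant code $\mathbb Q_*$ with the following property. For all $m$ and $\kappa$, all $(\mu,\Sigma)\in\mathcal G(n,\kappa)$ and all invariant codes $\mathbb Q$, a sample $\mathcal X$ of size $m$ from $\mathcal N(\mu,\Sigma)$ satisfies*
$$\mathbb E\bigl[L_{\mathbb Q_*}(\mathcal X)-L_{\mathbb Q}(\mathcal X)\bigr]\le C\sqrt m\,\ell^2.$$
*Conversely, for every large $m$ there is an $n$ such that, for every invariant code in place of $\mathbb Q_*$, the left side is at least $c\sqrt m/\ln^{3/2}m$ for some $(0,\Sigma)\in\mathcal G(n,2)$ and some invariant $\mathbb Q$.*

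When $n$ and $\kappa$ are polynomial in $m$, the excess length therefore tends to zero per *vector*, even though each vector has $n$ coordinates. This is the accuracy that Lemma 2.1 requires.

**COROLLARY 3.4 (Independently oriented classes).** *Let $\theta\in\mathcal G(n,\kappa)^K$, and rotate its classes by independent Haar matrices. Let $e_m^*$ be the least error, averaged over the rotations, of any $m$-sample classifier that knows $\theta$ but not the rotations. Draw $t$ uniformly from $\{m,\dots,m+s-1\}$, and let $\mathcal X_j$ be the class-$j$ vectors among the first $t$ samples. Then the rule*
$$\hat y(x)=\arg\min_j\ L_{\mathbb Q_*}(\mathcal X_j\cup\{x\})-L_{\mathbb Q_*}(\mathcal X_j)$$
*has average error at most $e_m^*+\delta$ when $s=\lceil C_{K,\delta}\sqrt m\,\ell^4\rceil$.*

This is the class-by-class rule of [17] for equal priors, with a different length function.

## 4. Discussion.

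Theorem 3.2 shows that no choice of distortion or coding length can make MICL match the best invariant classifier on all Gaussian problems at the same sample size. No other method can do so either. Theorem 3.1(a) shows that, for bounded discrepancy, MICL with a validated code achieves the best possible exponent.

Two questions remain. First, for two classes of unbounded discrepancy, we have shown only that the exponent lies in $[4/3,2]$. Second, our classifiers search exponentially long lists, and our codes involve integrals over $O(n)$. We do not know whether the same guarantees can be achieved in polynomial time. We have not optimized the dependence on $K$, $\delta$, $\beta$ or $\ell$.

## Appendix A. Approximation by Skeletons.

A *splitting* is an orthogonal decomposition $\mathbb R^n=V\oplus W_1\oplus\dots\oplus W_B$ in which each $k_b=\dim W_b$ is zero or at least $3$. Terms with $k_b=0$ are omitted from sums and products involving $W_b$. Write $\Pi_U$ for the projection onto a subspace $U$, and put $\Pi_b=\Pi_{W_b}$.

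Let $H=\prod_bSO(W_b)$ act as the identity on $V$. In this appendix $O$ is Haar distributed on $H$. For symmetric $A$, put
$$\bar A=\mathbb E\,OAO^T=\Pi_VA\Pi_V+\sum_b\frac{\operatorname{tr}(\Pi_bA)}{k_b}\Pi_b.$$
If all means of $\theta$ lie in $V$, then $\bar\theta=(\mu_j,\bar\Sigma_j)_j$ is a rotated skeleton. We compare it with the mixture $\mathbb P^T_{\theta,H}=\mathbb E\,\mathbb P^T_{O\theta}$ of $T$ samples.

**LEMMA A.1.** *Let $R$ be symmetric with $\bar R=0$ and $\|R\|\le1/4$, and let $t\ge1$. Define*
$$\psi_t(R)=\ln\mathbb E\det(I-RORO^T)^{-t},\qquad v(R)=\sum_b\frac{\|\Pi_bR\|^2\,\|\Pi_bR\|_F^2}{k_b}.$$

*(i) We have $\psi_t(R)\le Ct^2v(R)+t\|R\|^2\|R\|_F^2$.*

*(ii) If $R=\sum_b\Pi_bR\Pi_b$, then $\psi_t(R)\le Ct^2B\|R\|^4$.*

*Proof.* Put $R'=ORO^T$ and $f(O)=\ln\det(I-RR')$. The matrix $G=(I-RR')^{-1}R$ is symmetric, as its power series shows. For a skew matrix $A=\Pi_bA\Pi_b$, the derivative of $f(e^{sA}O)$ at $s=0$ is $-2\operatorname{tr}(\Pi_bR'G\Pi_bA)$. Since $O$ commutes with $\Pi_b$, its absolute value is at most
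$$3\|\Pi_bR\|\,\|\Pi_bR\|_F\,\|A\|_F.$$

An $L$-Lipschitz function $h$ on $SO(k)$, for the Riemannian metric induced by $\|\cdot\|_F$, satisfies $\ln\mathbb Ee^{\lambda(h-\mathbb Eh)}\le C\lambda^2L^2/k$ when $k\ge3$ [2, §4.4]. Applying this to one factor of $H$ at a time gives
$$\ln\mathbb Ee^{\lambda(f-\mathbb Ef)}\le C\lambda^2v(R)\qquad(\lambda\in\mathbb R).\tag{A.1}$$
Hence $\psi_t(R)\le-t\,\mathbb Ef+Ct^2v(R)$, and it remains to bound $-\mathbb Ef$.

(i) Expand $-f=\sum_{p\ge1}\operatorname{tr}((RR')^p)/p$. The first term has mean $\operatorname{tr}(R\bar R)=0$. For $p\ge2$ we have $|\operatorname{tr}((RR')^p)|\le16^{2-p}\|RR'\|_F^2$. Thus $-\mathbb Ef\le\|R\|^2\|R\|_F^2$.

(ii) Here $v(R)\le B\|R\|^4$. Consider one block $R_b$, of size $k$. Its eigenvalues $r_1,\dots,r_k$ sum to zero. Let $e_p$ be their elementary symmetric polynomials, and work in an eigenbasis.

Since $R_b$ commutes with a reflection, the law of $R_b'$ is invariant under conjugation by all of $O(k)$. So every principal $p\times p$ minor of $R_b'$ has mean $e_p/\binom kp$. Expanding in principal minors gives
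$$\mathbb E\det(I-R_bR_b')=\sum_{p=0}^k(-1)^p\,e_p^2\Big/\binom kp.$$

For complex $z$, the inequality $|1+u|\le e^{\operatorname{Re}u+|u|^2/2}$ and the condition $\sum r_i=0$ give
$$\Bigl|\prod_i(1+zr_i)\Bigr|\le e^{|z|^2k\|R\|^2/2}.$$
Cauchy's estimate then yields $e_p^2\le(ek\|R\|^2/p)^p$. Since $e_1=0$ and $\binom kp\ge(k/p)^p$,
$$\mathbb E\det(I-R_bR_b')\ge1-\sum_{p\ge2}(e\|R\|^2)^p\ge1-9\|R\|^4.$$
The blocks are independent, so $\ln\mathbb Ee^f\ge-10B\|R\|^4$. Now (A.1) with $\lambda=1$ gives $-\mathbb Ef\le CB\|R\|^4$. □

The relevance of $\psi_t$ comes from a Gaussian integral. If $\phi_A$ is the density of $\mathcal N(0,I+A)$ and $\|A\|,\|A'\|<1$, then
$$\int\phi_A\phi_{A'}/\phi_0=\det(I-AA')^{-1/2}.\tag{A.2}$$

**LEMMA A.2.** *Let $\theta=(0,S_j)_j$, where $S_j=\bar S_j+R_{j1}+R_{j2}+R_{j3}$ and $\bar S_j\succeq\frac34I$. Suppose each $R_{ja}$ is symmetric, with $\bar R_{ja}=0$ and $\|R_{ja}\|\le1/16$. Then*
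$$\mathrm{KL}(\mathbb P^T_{\theta,H}\|\mathbb P^T_{\bar\theta})\le\max_{j,a}\psi_{3T/2}(4R_{ja}).$$

*Proof.* Condition on the labels. Given $O$, generate a class-$j$ vector as $z_0+\frac12(z_1+z_2+z_3)$, with independent terms
$$z_0\sim\mathcal N(0,\bar S_j-\tfrac34I),\qquad z_a\sim\mathcal N(0,I+4OR_{ja}O^T).$$
Making $z_1,z_2,z_3$ standard normal instead produces $\bar\theta$. Revealing all the terms can only increase the divergence.

Now use $\mathrm{KL}\le\ln(1+\chi^2)$ and (A.2). Since $O_1^TO_2$ is Haar for independent Haar matrices $O_1,O_2$, the divergence is at most
$$\ln\mathbb E\prod_{i=1}^T\prod_{a=1}^3\det(I-16R_{y_ia}OR_{y_ia}O^T)^{-1/2}.$$
Apply Hölder's inequality to the $3T$ factors. □

Let $0<w\le1/100$ and $I\preceq\Sigma_1\preceq\kappa I$. The *band* $U_b$ is the span of the eigenvectors of $\Sigma_1$ with eigenvalues in $[(1+w)^{b-1},(1+w)^b)$. There are
$$B=1+\lfloor\ln\kappa/\ln(1+w)\rfloor\le C\ell/w$$
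bands, some of which may be zero.

**PROPOSITION A.3.** *Let $\theta$ have arbitrary means, $I\preceq\Sigma_j\preceq\kappa I$, and $\beta(\theta)\le\beta$. Let $0<\tau\le1/100$ and $\rho\ge1$. There are subspaces $V_b\subseteq U_b$ such that $V=\bigoplus V_b$ and $W_b=U_b\ominus V_b$ form a splitting, all means lie in $V$,*
$$\dim V\le N:=C_K\bigl(\rho\sqrt{B\beta}+B\beta/\tau^2\bigr),\tag{A.3}$$
*and, for all $T\ge1$,*
$$\mathrm{KL}(\mathbb P^T_{\theta,H}\|\mathbb P^T_{\bar\theta})\le C\bigl(T^2Bw^4+TNw^4+T^2\beta/\rho^2+T\tau^2\beta\bigr).\tag{A.4}$$
*If $K=1$, one can take $\dim V_b\le3$ for all $b$, and the divergence is at most $CT^2Bw^4$.*

*Proof.* *Normalization.* Let $D=\sum_b(1+w)^{b-1}\Pi_{U_b}$, and write $D^{-1}\Sigma_1=S=I+E$. Then $0\preceq E\preceq wI$, and $E$ preserves each band. Decompose
$$\Sigma_1^{-1/2}\Sigma_j\Sigma_1^{-1/2}-I=A_j+A_j'$$
spectrally, with $A_j'$ carrying the eigenvalues of absolute value greater than $\tau$. By (2.1),
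$$\|A_j\|\le\tau,\qquad\|A_j\|_F^2\le\beta,\qquad\operatorname{rank}A_j'\le\beta/\tau^2.$$
Put
$$\Delta_j=S^{1/2}A_jS^{1/2},\qquad S_j=S+\Delta_j,\qquad F_j=\Sigma_1^{1/2}(I+A_j')^{1/2}\Sigma_1^{-1/2}.$$
Since $A_jA_j'=0$, we have $\Sigma_j=F_jD^{1/2}S_jD^{1/2}F_j^T$. Also $\operatorname{rank}(F_j-I)\le\beta/\tau^2$ and $\|\Delta_j\|_F^2\le2\beta$.

*Choice of $V$.* Let $f_b^2=\sum_j\|\Pi_{U_b}\Delta_j\|_F^2$ and $r_b=\max\{3,\lceil\rho f_b\rceil\}$. Let $V_b$ be spanned by the following, for all $j$:

- the projections onto $U_b$ of $\mu_j$ and of the ranges of $F_j-I$ and $F_j^T-I$;
- the leading $\min\{r_b,\dim U_b\}$ left singular vectors of $\Pi_{U_b}\Delta_j$, viewed as a map into $U_b$.

If fewer than $r_b$ dimensions of $U_b$ remain, enlarge $V_b$ to $U_b$. Then
$$\dim V_b\le K(1+2\beta/\tau^2+r_b)+r_b.$$
By Cauchy–Schwarz, $\sum_br_b\le3B+\rho\sqrt{2K\beta B}$. This proves (A.3). Whenever $W_b\ne0$, we have $k_b\ge r_b$ and $\|\Pi_b\Delta_j\|^2\le f_b^2/r_b$. Therefore
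$$\|\Pi_b\Delta_j\|^2/k_b\le\rho^{-2}.\tag{A.5}$$

*The divergence.* We have $\mu_j\in V$ and $F_j-I=\Pi_V(F_j-I)\Pi_V$. So the map $x\mapsto\mu_j+F_jD^{1/2}x$ commutes with $H$. It sends $\mathcal N(0,OS_jO^T)$ to $\mathcal N(\mu_j,O\Sigma_jO^T)$, and $\mathcal N(0,\bar S_j)$ to $\mathcal N(\mu_j,\bar\Sigma_j)$. It therefore suffices to treat the problem $(0,S_j)_j$.

Write $S_j-\bar S_j=R_1+R_2+R_{j3}$, where
$$R_1=\sum_b\Pi_b(E-\bar E)\Pi_b,\qquad R_2=\Pi_VE\Pi_{V^\perp}+\Pi_{V^\perp}E\Pi_V,\qquad R_{j3}=\Delta_j-\bar\Delta_j.$$
These matrices have zero average, and their norms are at most $w$, $w$ and $3\tau$. Also $\bar S_j\succeq(1-\tau)I$. So Lemma A.2 applies, and we bound its three terms.

- By Lemma A.1(ii), $R_1$ contributes at most $CT^2Bw^4$.
- We have $v(R_2)\le Bw^4$ and $\|R_2\|_F^2\le2w^2\dim V$. By Lemma A.1(i), $R_2$ contributes at most $C(T^2Bw^4+Tw^4\dim V)$.
- Since $\Pi_b\bar\Delta_j=\mathbb E\,O\Pi_b\Delta_jO^T$, each of the two norms of $\Pi_bR_{j3}$ is at most twice that of $\Pi_b\Delta_j$. Thus (A.5) gives $v(R_{j3})\le C\beta/\rho^2$. By Lemma A.1(i), $R_{j3}$ contributes at most $C(T^2\beta/\rho^2+T\tau^2\beta)$.

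This proves (A.4).

If $K=1$, then $\Delta_1=0$ and $F_1=I$. Take $V_b=U_b$ when $\dim U_b\le3$, and $V_b=\operatorname{span}(\Pi_{U_b}\mu_1)$ otherwise. Only $R_1$ and $R_2$ occur, and $\dim V\le3B$. □

Given its label, each vector has the same first two moments under $\mathbb P^T_{\theta,H}$ and $\mathbb P^T_{\bar\theta}$. Gaussian log-likelihood ratios are quadratic. So every problem $\theta'$ with nonsingular covariances satisfies
$$\mathrm{KL}(\mathbb P^T_{\theta,H}\|\mathbb P^T_{\theta'})=\mathrm{KL}(\mathbb P^T_{\theta,H}\|\mathbb P^T_{\bar\theta})+\mathrm{KL}(\mathbb P^T_{\bar\theta}\|\mathbb P^T_{\theta'}).\tag{A.6}$$

**COROLLARY A.4.** *For the parameters above, there is a list $\mathcal L$ of skeletons with*
$$\ln|\mathcal L|\le C_K(N^2+B)\ln(3Tn\kappa/w)$$
*and the following property. For every $\theta\in\mathcal G(n,\kappa)^K$ with $\beta(\theta)\le\beta$, there is a $\theta'\in\mathcal L$ such that $\mathrm{KL}(\bar{\mathbb P}^T_\theta\|\bar{\mathbb P}^T_{\theta'})$ is at most $Cw^2$ plus the right side of (A.4).*

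*For $K=1$, one can take $\ln|\mathcal L|\le CB\ln(3Tn\kappa/w)$, with divergence at most $C(w^2+T^2Bw^4)$.*

*Proof.* Rotating $\theta$ does not change $\bar{\mathbb P}_\theta$. So we may assume that the spaces $V_b$, followed by the spaces $W_b$, are consecutive coordinate subspaces. Then $\bar\theta$ is specified by $2B$ dimensions and at most $K(N^2+N+B)$ numbers in $[-\kappa,\kappa]$. If $K=1$, its covariance on $V$ has diagonal blocks of size at most $3$ and no other entries, so $CB$ numbers suffice.

Let $\mathcal L$ contain all such skeletons with positive definite covariances whose numbers are multiples of $w/(Tn)$ in $[-2\kappa,2\kappa]$. Rounding $\bar\theta$ to this grid changes each mean and covariance by at most $w/T$ in Euclidean or Frobenius norm. Since $\bar\Sigma_j\succeq I$, the last term of (A.6) is at most $Cw^2$. Finally, applying a Haar rotation from $O(n)$ to both laws cannot increase their divergence. □

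## Appendix B. Proof of Theorem 3.1.

In both parts, $\gamma\le1/100$ is a small constant that will depend only on $K$ and $\delta$.

*Part (a).* Take the list $\mathcal L$ of Corollary A.4 with
$$T=2m,\qquad w=\gamma(m\ell)^{-1/3},\qquad\tau=\gamma/\sqrt\beta,\qquad\rho=\sqrt{m\beta}/\gamma.$$
Then $B\le C\gamma^{-1}m^{1/3}\ell^{4/3}$. Since $\beta\le m^{1/3}$, (A.3) gives
$$N\le C_K\gamma^{-3}\beta m^{2/3}\ell^{4/3}.$$
The four terms of (A.4) are at most $C\gamma^3m$, $C_K\gamma m$, $C\gamma^2m$ and $C\gamma^2m$. So for small $\gamma$, each admissible $\theta$ has a $\theta'\in\mathcal L$ with
$$\mathrm{KL}(\bar{\mathbb P}^{2m}_\theta\|\bar{\mathbb P}^{2m}_{\theta'})\le\delta^2m/8.$$

Apply Lemma 2.1 with $s=m$. For some $t\in[m,2m)$, the MICL rule of $\bar{\mathbb P}_{\theta'}$ has error under $\bar{\mathbb P}_\theta$ at most
$$\mathrm{OPT}_t(\theta)+\delta/2\le\mathrm{OPT}_m(\theta)+\delta/2.$$
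The rule is invariant, so it has the same error under $\mathbb P_\theta$.

Algorithm 1 compares $J=m|\mathcal L|$ rules, and $\ln(2J)\le C_{K,\delta}\beta^2m^{4/3}\ell^4$. By (2.3), $\lceil8\delta^{-2}\ln(2J)\rceil$ validation samples add at most $\delta/2$ to the error.

*Part (b).* Condition on the first $m$ samples $Z$. Let $u$ be the projection of the test vector onto their span, in a Gram–Schmidt basis. Let $x^\perp$ be the remaining component, and put $\xi=\|x^\perp\|^2$.

An invariant classifier is unaffected by orthogonal maps that fix the span pointwise. It therefore depends on $x$ only through $(u,\xi)$. If $e(Z)$ is the Bayes risk for these features, it follows that
$$\mathbb E\,e(Z)\le\mathrm{OPT}_m(\theta).\tag{B.1}$$
We now approximate the law of $(u,\xi)$ in each class by a member of a short list. If the span is $\mathbb R^n$, only the rounding step below is needed.

Fix a class. Given $u$, we have $x^\perp\sim\mathcal N(\alpha(u),\Sigma')$, where $\alpha$ is affine and the Schur complement $\Sigma'$ satisfies $I\preceq\Sigma'\preceq\kappa I$. Form the bands of $\Sigma'$ with $w=\gamma/\ell$, so that $B\le C\ell^2/\gamma$. Let $D'$ be obtained from $\Sigma'$ by replacing the eigenvalues in each band by their mean.

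We claim that, for every fixed $\alpha$, the laws of the squared norm under $\mathcal N(\alpha,\Sigma')$ and $\mathcal N(\alpha,D')$ have divergence at most $CBw^2\le C\gamma$. Apply Proposition A.3 with $K=T=1$, and then (A.6). Rotations preserve norms, so this divergence is at most
$$CBw^4+\mathrm{KL}\bigl(\mathcal N(\alpha,\bar\Sigma')\,\|\,\mathcal N(\alpha,D')\bigr).$$
On each band, $D'^{-1/2}\bar\Sigma'D'^{-1/2}-I$ has trace zero and norm at most $w$. It is scalar on the complement of a subspace of dimension at most $3$. Its squared Frobenius norm on the band is therefore at most $3w^2+(3w)^2/3=6w^2$. This proves the claim.

The matrix $D'$ does not depend on $u$. So replacing $\Sigma'$ by $D'$ changes the law of $(u,\xi)$ by at most $C\sqrt\gamma$ in total variation.

A rotation of $x^\perp$ leaves this law unchanged. We may thus take $D'$ diagonal with consecutive bands. We may also take $\alpha(u)$ supported on at most the first $m+1$ coordinates of each band, since its projection onto a band ranges over a subspace of dimension at most $m+1$. The model now consists of the Gaussian law of $u$, the map $\alpha$ and the matrix $D'$. It is specified by $B$ dimensions and at most $CBm^2$ real numbers, each bounded by $2\kappa^2$.

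Both covariances in the model are at least $I$, and $\mathbb E\|u\|^2\le(m+1)\kappa$. By the chain rule, rounding the numbers to mesh $\gamma(3mn\kappa)^{-C}$ costs at most $\gamma$ in divergence.

Doing this for each class gives a list of $J$ tuples of laws, with $\ln(2J)\le C_{K,\gamma}m^2\ell^3$. One tuple is within $C\sqrt\gamma$ of the true laws in total variation. Its Bayes rule has error at most $e(Z)+C\sqrt\gamma$. Choose $\gamma$ so that $C\sqrt\gamma\le\delta/2$, and select among the $J$ Bayes rules on fresh samples. The result follows from (2.3) and (B.1). □

## Appendix C. Proof of Theorem 3.2.

All classes below are centered and have covariances between $\frac12I$ and $6I$. Scaling the vectors by $\sqrt2$ places them in $\mathcal G(n,12)$.

Let $a$ be a large absolute constant, let $n\ge16a^2$ be even, and let $I\preceq\Sigma\preceq2I$. Let $\Delta$ range over the symmetric matrices with eigenvalues $\pm a/\sqrt n$, each of multiplicity $n/2$. Define two classes and a quadratic form by
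$$\Sigma_\pm=\Sigma^{1/2}(I\pm\Delta)\Sigma^{1/2},\qquad A=\Sigma^{-1/2}\Delta\Sigma^{-1/2}.\tag{C.1}$$
The pair has discrepancy at most $1+16a^2$. Also $\|A\|\le a/\sqrt n$ and $\|A\|_F\le a$.

**LEMMA C.1.** *(i) If $\Delta$ is uniformly rotated, every classifier using $M\le cn^2/a^4$ samples has average error at least $0.495$ on the pair (C.1).*

*(ii) If $A'$ is symmetric and $\|A'-A\|_F\le a/4$, then some threshold on $x^TA'x$ has error at most $C/a^2$ in each class.*

*Proof.* (i) We may assume $M\ge1$. Multiply the vectors by $\Sigma^{-1/2}$, and let $\mathbb P$ be the law of the labeled sequence averaged over $\Delta$. Under $\mathbb Q$, let all vectors be independent standard normals, independent of the labels. By (A.2) and Lemma A.1(ii) with one block,
$$\mathrm{KL}(\mathbb P^{2M}\|\mathbb Q^{2M})\le\psi_M(\Delta)\le CM^2a^4/n^2.$$
The left side equals $\sum_{t<2M}d_t$, where $d_t=\mathrm{KL}(\mathbb P^{t+1}\|\mathbb P^t\otimes\mathbb Q^1)$. Exchangeability and convexity of the divergence show that $d_t$ is nondecreasing. Hence $d_M\le CMa^4/n^2$. Under $\mathbb P^M\otimes\mathbb Q^1$, every classifier has error at least $1/2$. Apply Pinsker's inequality.

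(ii) The two means of $x^TA'x$ differ by
$$2\operatorname{tr}(A'\Sigma^{1/2}\Delta\Sigma^{1/2})\ge2\bigl(a^2-\tfrac a4\cdot2a\bigr)=a^2.$$
The variances are at most $2\|\Sigma_\pm\|^2\|A'\|_F^2\le Ca^2$. Threshold at the midpoint and use Chebyshev's inequality. □

We will select a matrix from a list of size $J$, together with a threshold, using $s$ fresh samples. Thresholds form a class of VC dimension one. So empirical risk minimization has expected excess error at most
$$C\sqrt{\ln(2J)/s}.\tag{C.2}$$

**LEMMA C.2.** *Let $B\ge2$ and $0<\eta<1$. Suppose the eigenvalues of $\Sigma$ lie in $\{1+b/B:1\le b\le B\}$ and have multiplicity at most $k$. Let $\hat\Sigma$ be the second-moment matrix of $s\ge C\eta^{-2}kB^2\ln^3B$ samples from $\mathcal N(0,\Sigma)$. Let $\Pi_b$ and $\hat\Pi_b$ be the spectral projections of $\Sigma$ and $\hat\Sigma$ for the interval with endpoints $1+(b\pm\frac12)/B$. Then, with probability at least $1-1/B$, we have $\|\hat\Pi_b-\Pi_b\|\le\eta$ for all $b$. In particular, the ranks agree.*

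*Proof.* We use the following bound from [10]. For $x\ge1$, with probability at least $1-e^{-x}$, the second-moment matrix of $s$ samples from $\mathcal N(0,\Gamma)$ satisfies
$$\|\hat\Gamma-\Gamma\|\le C\bigl(\sqrt{\|\Gamma\|h/s}+h/s\bigr),\qquad h=\operatorname{tr}\Gamma+x\|\Gamma\|.$$

For an endpoint $t$, put $G=|\Sigma-tI|$ and $\Gamma=G^{-1/2}\Sigma G^{-1/2}$. Then $\|\Gamma\|\le4B$ and $\operatorname{tr}\Gamma\le CkB\ln B$. Take $x=3\ln B$. With probability at least $1-1/B$, all $B+1$ endpoints satisfy
$$\|G^{-1/2}(\hat\Sigma-\Sigma)G^{-1/2}\|\le\eta':=c\eta/\ln B.$$
Here $c$ can be made as small as we wish by increasing the constant in the hypothesis. Since $G\preceq I$, we also have $\|\hat\Sigma-\Sigma\|\le\eta'$.

Let $z=t+iy$ and $G_y=|\Sigma-zI|$. This matrix commutes with $G$, and $G_y\succeq G$. We can therefore write
$$\Sigma-zI=G_y^{1/2}\Omega G_y^{1/2},\qquad\hat\Sigma-zI=G_y^{1/2}(\Omega+Y)G_y^{1/2},$$
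with $\Omega$ unitary and $\|Y\|\le\eta'\le1/2$. Together with the resolvent identity, this gives
$$\|(\hat\Sigma-zI)^{-1}-(\Sigma-zI)^{-1}\|\le2\eta'\min\{2B,\ |y|^{-1},\ y^{-2}\}.$$
The difference of the spectral projections onto $(t,\infty)$ is $\frac1{2\pi}$ times the integral of this resolvent difference over $y\in\mathbb R$. Its norm is at most $C\eta'\ln B\le\eta/2$. Subtract the projections at consecutive endpoints. □

*Proof of Theorem 3.2(a).* Put $\eta=1/24$. Let $k$ be the largest even integer with $C_0k^3\ln^3k\le m$, where $C_0$ is a large constant. Take $n=k^2$, and let $\Sigma$ have the eigenvalues $1+b/k$, $1\le b\le k$, each with multiplicity $k$. The family consists of the pairs (C.1).

Since $n^2\ge cm^{4/3}/\ln^4m$, Lemma C.1(i) gives the lower bound on the error. By (2.2), it remains to give an $m$-sample classifier that knows $\Sigma$ and $\Delta$ and succeeds on $O\theta$ for every unknown $O\in O(n)$.

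With probability $1-o(1)$, the first half of the sample contains at least $m/8$ vectors from each class. Pair them. The vectors $(x_++x_-)/\sqrt2$ are independent with law $\mathcal N(0,O\Sigma O^T)$. By Lemma C.2 with $B=k$, with probability $1-o(1)$ we obtain mutually orthogonal projections satisfying $\|\hat\Pi_b-O\Pi_bO^T\|\le\eta$. Choose an orthogonal matrix $Q$ with $Q\Pi_bQ^T=\hat\Pi_b$ for all $b$.

The principal angles between the ranges of $\hat\Pi_b$ and $O\Pi_bO^T$ have sines at most $\eta$. Align the principal vectors in each pair of ranges, and use $2(1-\cos\varphi)\le2\sin^2\varphi$. This gives an $h$ in the group $O(k)^k$ of orthogonal matrices commuting with $\Sigma$ such that $\|Qh-O\|_F^2\le2\eta^2n$.

This group has an $\eta$-net in operator norm with at most $(C/\eta)^{k^3}$ elements. Some $h$ in the net satisfies $\|Qh-O\|_F\le3\eta\sqrt n$. For this $h$,
$$\|QhA(Qh)^T-OAO^T\|_F\le2\|A\|\cdot3\eta\sqrt n\le a/4.$$
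Use the second half of the sample to select $h$ from the net, together with a threshold. By Lemma C.1(ii) and (C.2), the error is at most $C/a^2+C\sqrt{k^3/m}+o(1)$. This is below $0.01$ for large $a$ and $m$. □

*Proof of Theorem 3.2(b).* Kassabov [9] proved that the symmetric groups have generating sets of bounded size $p$ whose Cayley graphs have a uniform spectral gap. Every irreducible representation occurs in the regular representation. So the same gap holds in every orthogonal representation, on the complement of its invariant vectors.

Let $G_1,\dots,G_p\in O(k)$ represent the generators of the symmetric group on $k+1$ letters in its standard representation, with repetitions if needed. Only scalar matrices commute with this representation. Applying the gap to its action by conjugation gives
$$\operatorname{dist}_F(Y,\mathbb RI)\le C\sum_{b=1}^p\|[Y,G_b]\|_F\qquad(Y\in\mathbb R^{k\times k}),\tag{C.3}$$
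where $[Y,G]=YG-GY$.

Take $k$ even and $n=(p+2)k$, and index the $k\times k$ blocks by $0,\dots,p+1$. Let $\Sigma$ be block diagonal with blocks $(1+\frac b{p+1})I$. Let $\Xi$ be symmetric, with
$$\Xi_{0,b}=I\quad(1\le b\le p+1),\qquad\Xi_{b,p+1}=G_b\quad(1\le b\le p),$$
and with all other blocks on or above the diagonal equal to zero. Then $\|\Xi\|\le p+1$. The three classes are the pair (C.1) and a class with covariance $\Sigma_3=5I+\Xi/(p+1)$.

The third class does not depend on $\Delta$, so its samples can be simulated. By Lemma C.1(i), every classifier using at most $cn^2/a^4$ samples has average error at least $\frac23\cdot0.495=0.33$. It remains to show that $\mathrm{OPT}_m\le0.01$ when $n$ is a small constant multiple of $m$.

For $Q\in\mathbb R^{n\times n}$, put $\chi(Q)=\|[Q,\Sigma]\|_F+\|[Q,\Sigma_3]\|_F$. We claim that
$$\operatorname{dist}_F(Q,\mathbb RI)\le C\chi(Q).\tag{C.4}$$
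The first commutator bounds the off-diagonal blocks of $Q$ by $C\chi(Q)$. Hence the block-diagonal part $\operatorname{diag}(Q_b)$ has a commutator with $\Xi$ of norm at most $C\chi(Q)$. The blocks of that commutator include $Q_0-Q_b$ and $Q_bG_b-G_bQ_{p+1}$. Thus all $Q_b$ are within $C\chi(Q)$ of $Q_0$, and $\|[Q_0,G_b]\|_F\le C\chi(Q)$. Now (C.3) gives (C.4).

Suppose the data come from $O\theta$. From the first half of the sample, form the pooled second-moment matrix $\hat\Sigma$ of the classes $\pm$, and the second-moment matrix $\hat\Sigma_3$ of the third class. With probability $1-o(1)$, each uses at least $m/8$ vectors. Conditionally on this event,
$$\mathbb E\bigl[\|\hat\Sigma-O\Sigma O^T\|_F^2+\|\hat\Sigma_3-O\Sigma_3O^T\|_F^2\bigr]\le Cn^2/m.$$
Let $\hat O$ minimize the expression in brackets over $O(n)$, and put $Q=O^T\hat O$. The triangle inequality gives $\mathbb E\chi(Q)^2\le Cn^2/m$. By (C.4),
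$$\|\hat OA\hat O^T-OAO^T\|_F=\|[Q,A]\|_F\le2\|A\|\operatorname{dist}_F(Q,\mathbb RI)\le Ca\chi(Q)/\sqrt n.$$

Choose the largest even $k$ with $n\le c_1m$, where $c_1$ is a small constant. By Markov's inequality, the last bound is at most $a/4$ with probability at least $0.999$.

Assign $x$ to the third class if $\|x\|^2>4n$. Since $\operatorname{tr}\Sigma_\pm\le3n$ and $\operatorname{tr}\Sigma_3=5n$, this test errs with probability $O(1/n)$. Otherwise, apply to $x^T\hat OA\hat O^Tx$ a threshold chosen on the class-$\pm$ samples of the second half. By Lemma C.1(ii) and (C.2), the total error is at most $0.001+C/a^2+o(1)\le0.01$. Apply (2.2). □

## Appendix D. Proofs of Theorem 3.3 and Corollary 3.4.

*Proof of Theorem 3.3.* Let $\theta=(\mu,\Sigma)$. For invariant codes $\mathbb Q'$ and $\mathbb Q$,
$$\mathbb E_\theta[L_{\mathbb Q'}-L_{\mathbb Q}]=\mathrm{KL}(\bar{\mathbb P}^m_\theta\|\mathbb Q'^m)-\mathrm{KL}(\bar{\mathbb P}^m_\theta\|\mathbb Q^m).$$
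The supremum over $\mathbb Q$ equals the first term and is attained at $\mathbb Q=\bar{\mathbb P}_\theta$. It suffices to bound that term.

For integers $i,l\ge1$, let $\mathcal L_{i,l}$ be the one-class list of Corollary A.4 with $T=2^i$, with $2^l$ in place of $\kappa$, and with $w=T^{-1/2}/100$. Define
$$\mathbb Q_*=\sum_{i,l\ge1}\frac{2^{-i-l}}{|\mathcal L_{i,l}|}\sum_{\theta'\in\mathcal L_{i,l}}\bar{\mathbb P}_{\theta'}.$$
This code is invariant and exchangeable. Choose $2^i\in[m,2m]$ and $2^l\in[\kappa,2\kappa]$, so that $B\le C\sqrt m\,\ell$. Keeping only the component supplied by Corollary A.4 gives
$$\mathrm{KL}(\bar{\mathbb P}^m_\theta\|\mathbb Q_*^m)\le(i+l)\ln2+\ln|\mathcal L_{i,l}|+C(w^2+T^2Bw^4)\le C\sqrt m\,\ell^2.\tag{D.1}$$

For the converse, let $B$ be the largest even integer below $c\sqrt m/\ln^{3/2}m$, and put $n=B/2$. For each $n$-element set $\mathcal A\subset\{1,\dots,B\}$, let $\theta_{\mathcal A}$ be centered with the simple eigenvalues $1+b/B$, $b\in\mathcal A$.

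Apply Lemma C.2 with $k=1$ and $\eta=1/2$. In every orientation, the sample eigenvalues determine $\mathcal A$ with probability at least $1-1/B$. Take $\mathcal A$ uniform and $\mathcal X\sim\bar{\mathbb P}^m_{\theta_{\mathcal A}}$. By Fano's inequality, every code $\mathbb Q'$ satisfies
$$\max_{\mathcal A}\mathrm{KL}(\bar{\mathbb P}^m_{\theta_{\mathcal A}}\|\mathbb Q'^m)\ge I(\mathcal A;\mathcal X)\ge\Bigl(1-\frac1B\Bigr)\ln\binom B{B/2}-\ln2\ge cB.\qquad\square$$

*Proof of Corollary 3.4.* Let $\mathbb P$ be the law of the labeled sequence, averaged over the independent rotations. Let $\mathbb Q$ have uniform labels and code the classes independently with $\mathbb Q_*$. The rule in the corollary is the MICL rule of $\mathbb Q$.

Given the labels, both laws are products over the classes. So (D.1) gives
$$\mathrm{KL}(\mathbb P^{m+s}\|\mathbb Q^{m+s})\le CK\sqrt{m+s}\,\ln^2\bigl(3(m+s)n\kappa\bigr).$$
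For $s=\lceil C_{K,\delta}\sqrt m\,\ell^4\rceil$ with a large enough constant, this is at most $\delta^2s/2$. Also $e_t(\mathbb P)\le e_m^*$ for $t\ge m$, since extra samples can be ignored. Lemma 2.1 completes the proof. □
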